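# Preference-based Reinforcement Learning beyond Plackett–Luce: What Multiple Options Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a ranking of $K$ options is worth in online preference-based reinforcement learning (PbRL) with linear rewards. Lee, Yi and Oh [1] showed that longer rankings can help under the Plackett–Luce (PL) model, but their bounds leave open whether one ranking replaces about $K$ or about $K^2$ comparisons. We answer this question for every random utility model with i.i.d. noise whose density $f$ is Hölder continuous in $L^2$. Once the number of rounds $T$ exceeds a polynomial threshold, the minimax suboptimality gap with $d$ features and at most $N$ actions is, up to universal constants,

$$\frac{1}{\|f\|_2^2}\sqrt{\frac dT\left(1+\frac{\min\{d,\log N\}}{G_K(f)}\right)},$$

where the gain $G_K(f)$ is explicit. One algorithm attains this rate without knowing $f$, and no term of its bound is exponential in the reward scale. The gain is linear in $K$ for PL, at most $\binom K2$ for log-concave noise, and at most $\binom K2^2$ in general. Both upper bounds are sharp, and every growth exponent in $[1,4)$ occurs. Thus PL is nearly the least favorable model for rankings, and one ranking can be worth far more than independent comparisons of all its pairs.

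## 1 Introduction

In *Preference-based Reinforcement Learning* (PbRL), a learner improves a policy by asking a labeler to compare candidate actions. In language model alignment, labelers often rank several responses to the same prompt [2]. Early guarantees for such feedback did not improve with the number of responses [3, 4].

Lee, Yi and Oh [1] obtained a guarantee that does. Under the Plackett–Luce (PL) model, their algorithm has suboptimality gap $\tilde O\big(\frac dT(\sum_t 1/|S_t|)^{1/2}\big)$, plus a lower-order term exponential in the parameter norm bound $B$. Here $S_t$ is the set of at most $K$ actions offered in round $t$. The leading term is $d/\sqrt{KT}$ if the algorithm fills every list, which is not guaranteed. Their lower bound is $d/(K\sqrt T)$, the rate suggested by counting the $\binom K2$ pairs in a ranking.

There is also a modeling issue. PL describes a labeler who adds Gumbel noise to the rewards and sorts the results. For pairwise comparisons, we will see that the noise law affects the rate only through a scale factor. For rankings it changes the exponent of $K$. Since a learner does not know the labeler's noise law, we ask:

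> *How many pairwise comparisons is one ranking worth for a given labeler, and can a learner obtain that value without knowing the labeler's noise?*

**Table 1.** Suboptimality gaps for large action sets ($\log N\ge d$). Here $\sigma_f=\|f\|_2^{-2}$. The last three rows are special cases of our result, and the family $f_\alpha$ is defined in Theorem 3.

| | Noise | Result |
|---|---|---|
| Lee et al. [1] | Gumbel, known | $\tilde O\big(\frac dT\sqrt{\sum_t 1/\lvert S_t\rvert}+e^{6B}d^2K^4/T\big)$ |
| Lee et al. [1] | Gumbel, known | $\Omega\big(d/(K\sqrt T)\big)$ |
| **This work** | general $f$, unknown | $\Theta\big(\sigma_f\sqrt{d/T}+\sigma_f\,d/\sqrt{G_K(f)T}\big)$ |
| | Gumbel (PL) | $\Theta\big(\sqrt{d/T}+d/\sqrt{KT}\big)$ |
| | exponential | $\Theta\big(\sqrt{d/T}+d/(K\sqrt T)\big)$ |
| | $f_\alpha$, $-1<\alpha<\frac12$ | $\Theta_\alpha\big(\sqrt{d/T}+d/(K^{1-\alpha}\sqrt T)\big)$ |

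We answer both parts. Our contributions are the following.

- **The minimax rate for each noise law.** We prove upper and lower bounds that match up to universal constants, with no logarithmic gap (Theorems 1 and 2). One ranking is worth $\Theta(\min\{G_K(f),d,\log N\})$ comparisons. The Gumbel case closes the gap in [1].
- **No price for unknown noise.** Our algorithm, `SCOPO`, needs only crude regularity bounds on $f$, and these do not enter the leading term. It has no $e^B$ dependence in any term and allows noise with bounded support.
- **The full range of the benefit.** We find the sharp extremes of $G_K$ (Theorem 3). The count $\binom K2$ is exactly the maximum over log-concave noise. Its square is the supremum over all noise.
- **Partial rankings.** For large $d$ and $N$, the characterization extends to other feedback formats (Theorem 4). Under PL, naming the best of $K$ options is worth $\Theta(1)$ comparisons, while naming the worst is worth $\Theta(\log^2K)$.

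These results concern sample complexity. `SCOPO` is not computationally efficient.

## 2 Related Works

**PbRL and dueling bandits.** The closest work is [1], whose protocol and objective we use. Wang et al. [5] also showed that $K$-wise PL feedback can reduce query counts. For pairwise feedback with a logistic link, [6, 7] confine the exponential dependence on the reward scale to lower-order terms, and [8] gives bounds polynomial in that scale. These works assume a known preference model.

**Random utility models.** For finitely many items, Saha and Gopalan [9, 10] study best-item identification from subsets. They show that winner-only feedback does not benefit from larger subsets under PL. Vojnović and Yun [11] showed that, for estimation from winners, the effect of the subset size depends strongly on the noise. Alovisetti et al. [12] learn the order of a fixed item set under unknown log-concave noise, with full-ranking guarantees that are worst-case over the noise. We treat features, contexts and adaptively chosen subsets, and obtain the optimal rate separately for each noise law.

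**Rank statistics.** The score vector defining $G_K$ is classical: it gives the locally most powerful rank test [13]. Efficiencies of tests based on repeated rankings were computed in [14, 15], and the PL information at equal rewards appears in [16, 17]. Our contribution is to show that this local quantity governs the global minimax problem and can be attained adaptively.

**Techniques.** Our chain construction adapts the inference from sorted comparisons of Kane et al. [18]. The weight update in Procedure 1 uses the balancing idea of defensive forecasting [19]. Choosing queries from contexts alone follows [20], and Lemma 3 refines the elliptical potential argument [21].

## 3 Problem Setting and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|v\|_M^2=v^\top Mv$, $H_n=\sum_{i\le n}1/i$ and $\operatorname{osc}(r)=\max_ir_i-\min_ir_i$. The matrix $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The letters $c,C$ denote positive universal constants.

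In each round $t\in[T]$, a context $x_t$ is drawn independently from an unknown distribution $\rho$. A context $x$ has an action set $\mathcal A(x)$ with $2\le|\mathcal A(x)|\le N$. The learner offers $S_t\subseteq\mathcal A(x_t)$ with $2\le|S_t|\le K$ and observes a ranking of $S_t$.

**Definition 1 (Random utility model).** Given $m$ options with rewards $r\in\mathbb R^m$, the labeler draws fresh i.i.d. variables $\xi_1,\dots,\xi_m$ with density $f$ and distribution function $F$. It reports the rank $R_i\in[m]$ of each $r_i+\xi_i$, where rank $1$ is the *worst*. We write $P(R\mid r)$ for the law of $R$. Standard Gumbel noise gives the PL model.

**Assumption 1.** The reward is $r(x,a)=\phi(x,a)^\top\theta^\star$. The feature map $\phi$ takes values in the unit ball of $\mathbb R^d$ and is known. The parameter is unknown and satisfies $\|\theta^\star\|_2\le B$, where $B\ge1$.

**Assumption 2.** For some $L\ge1$ and $\beta\in(0,\frac12]$, we have $L^{-1}\le\|f\|_2\le L$ and $\|f(\cdot+t)-f\|_2\le L|t|^\beta$ for all $t$.

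Assumption 2 permits jumps, poles, heavy tails and bounded support. Every bounded unimodal density satisfies it with $\beta=\frac12$, because then $\|f(\cdot+t)-f\|_2^2\le2\|f\|_\infty^2|t|$. This includes every log-concave density.

After $T$ rounds the learner outputs a policy $\widehat\pi_T$, whose suboptimality gap is

$$\mathrm{SubOpt}(T)=\mathbb E_{x\sim\rho}\Big[\max_{a\in\mathcal A(x)}r(x,a)-r(x,\widehat\pi_T(x))\Big].$$

Let $\mathfrak M_T(f,K)$ be the minimax value of $\mathbb E[\mathrm{SubOpt}(T)]$ over all instances $(\rho,\mathcal A,\phi,\theta^\star)$, for learners that know $f$. Put $D=\min\{d,\log N\}$ and $\sigma_f=\|f\|_2^{-2}$.

### 3.1 Scores and the Gain

For $1\le k<m$, define

$$\nu_k^{(m)}=m(m-1)\binom{m-2}{k-1}\int F^{k-1}(1-F)^{m-k-1}f^2,\qquad \nu^{(m)}_0=\nu^{(m)}_m=0. \tag{1}$$

This is the density at zero of the gap between the $k$-th and $(k+1)$-th smallest of $m$ noise variables. By the binomial theorem, $\sum_k\nu^{(m)}_k=m(m-1)/\sigma_f$.

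**Definition 2 (Gain).** The *efficient score* $h^{(m)}\in\mathbb R^m$, the *information* $J_m$ and the *gain* $G_K$ are

$$h^{(m)}_k=\nu^{(m)}_{k-1}-\nu^{(m)}_k,\qquad J_m=\|h^{(m)}\|_2^2,\qquad G_K(f)=J_K/J_2.$$

Note that $J_2=8/\sigma_f^2$. In general, a *score* is a vector $s\in\mathbb R^m$ with $s\perp\mathbf 1$. It converts a ranking into the vector $s_R=(s_{R_i})_{i\le m}$. For a uniformly random $R$ and any two scores, direct computation gives

$$\mathbb E\big[s_R\,h_R^\top\big]=\frac{\langle s,h\rangle}{m-1}\,\Pi. \tag{2}$$

The *Borda score* is $b^{(m)}_k=(2k-m-1)/m$. It counts wins minus losses over all pairs, and $\|b^{(m)}\|_2^2=(m^2-1)/(3m)\le m-1$.

### 3.2 Regular Labelers

Most of our analysis uses only two properties of the labeler.

**Definition 3.** A family of ranking laws $P(\cdot\mid r)$, for $2\le m\le K$, is *$(\Gamma,\beta)$-regular*, where $\Gamma\ge B$ and $\beta\in(0,\frac12]$, if there are scores $h^{(m)}$ of norm at most $\Gamma$ such that the following hold.

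- **(P1)** If $\operatorname{osc}(r)\le1/\Gamma$, then every $R$ satisfies $\big|m!\,P(R\mid r)-1-r^\top h^{(m)}_R\big|\le\Gamma\operatorname{osc}(r)^{1+\beta}$.
- **(P2)** For two options, let $y=1$ if the first wins and $y=-1$ otherwise. If $|r_1-r_2|\le2B$, then $\mathbb Ey=\varsigma\,(r_1-r_2)$ for some $\varsigma=\varsigma(r)\in[1/\Gamma,\Gamma]$.

Together these imply $J_2\ge2/\Gamma^2$. Property (P2) bounds the *secant* slope of the link function. Unlike the derivative, this slope is only polynomially small in $B$.

**Proposition 1.** *Under Assumption 2, the random utility model is $(\Gamma,\beta)$-regular with $\Gamma=16K^6BL^{3/\beta}$ and the scores of Definition 2. Moreover, $J_m/(m-1)$ is nondecreasing in $m$, and $\langle b^{(m)},h^{(m)}\rangle/(m-1)=2/\sigma_f$ for all $m$.*

The proof is in Appendix A. Throughout, $Q$ denotes a quantity bounded by $(2dK\Gamma\log T)^C$, which may change from line to line.

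## 4 SCOPO: Score Covering for Preference Optimization

By (P1) and (2), the vector $s_R$ behaves like a noisy linear measurement of the rewards when the offered actions are nearly tied. The best score is $h^{(K)}$, which is unknown. `SCOPO` first finds nearly tied candidates. It then runs a regression for *every* score in a net, and finally chooses among the resulting recommendations using the Borda score.

The inputs are $T,K,B,\Gamma,\beta$. We set

$$n=\lfloor T/3\rfloor,\quad\omega=\beta/13,\quad\tau=T^{\omega-1/2},\quad n_0=\lceil T^{4\omega}\rceil,\quad\lambda=T^{-2},\quad\Lambda=\log(1+n_0K/\lambda).$$

Ties are broken by a fixed rule.

**Chains.** Given $x$ and $\theta$, list the features of $\mathcal A(x)$ as $v_1,v_2,\dots$ in decreasing order of $v^\top\theta$. Start with one *link* $v_1-v_2$ and the *anchor* $v_2$. For $k=3,4,\dots$, let $z$ be the anchor minus $v_k$, and let $V$ be $\lambda\mathbf I$ plus the sum of the outer products of the current links. If $\|z\|_{V^{-1}}>1$, add $z$ as a link and make $v_k$ the anchor. The resulting list of links is $\mathrm{Chain}(x,\theta)$. Each link corresponds to an ordered pair of actions.

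**Localization.** Define the interval

$$\mathcal I(u)=\{\varsigma u+\epsilon:\ \varsigma\in[1/\Gamma,\Gamma],\ |\epsilon|\le2\Gamma/T\}.$$

A *centerpoint* of a finitely supported distribution on $\mathbb R^d$ is a point such that every closed halfspace containing it has mass at least $1/(d+1)$. One always exists, and it lies in the convex hull of the support [22].

> **Procedure 1: `Localize`**
>
> 1. Let $\Theta_0$ be a $(1/T)$-net of the ball of radius $B$, with $|\Theta_0|\le(3BT)^d$. Let $w_1$ be uniform on $\Theta_0$ and let $\eta=(12\Gamma B)^{-2}$.
> 2. For $t=1,\dots,n$:
>    - Let $\theta_t$ be a centerpoint of $w_t$. Observe $x_t$, draw a uniformly random link $z_t$ of $\mathrm{Chain}(x_t,\theta_t)$, and offer its pair. Let $y_t=\pm1$ be the outcome.
>    - Choose $\mu_t\in[-3\Gamma B,3\Gamma B]$, as a function of $(w_t,z_t)$, such that $\psi_t(\theta):=\operatorname{proj}_{\mathcal I(z_t^\top\theta)}(\mu_t)-\mu_t$ has mean zero under $w_t$.
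>    - Set $w_{t+1}(\theta)\propto w_t(\theta)\exp\big(\eta\,\psi_t(\theta)\,(y_t-\mu_t-\psi_t(\theta)/2)\big)$.
> 3. Let $\tilde\theta=\theta_t$ for a uniformly random $t\in[n]$. Return the map
> $$\mathcal A_1(x)=\Big\{a\in\mathcal A(x):\ \phi(x,a)^\top\tilde\theta\ge\max_{a'}\phi(x,a')^\top\tilde\theta-\tau\Big\}.$$

**Regression on ranks.** The next procedure takes a map $\mathcal B$ with $\emptyset\ne\mathcal B(x)\subseteq\mathcal A(x)$, and a list length $2\le K'\le K$. Let $\mathcal S(x)$ be the family of subsets of $\mathcal B(x)$ of size $\min\{K',|\mathcal B(x)|\}$. For $S\in\mathcal S(x)$, let $\Phi_S$ be the matrix whose rows are the features of $S$ minus their mean. Define

$$u(x,M)=\max_{S\in\mathcal S(x)}\operatorname{tr}\big(M^{-1}\Phi_S^\top\Phi_S\big).$$

If $|\mathcal B(x)|=1$, then $\Phi_S=0$. In such a round we offer any pair and discard the answer.

> **Procedure 2: `Regress`$(\mathcal B,K')$**
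>
> 1. Split $n$ new rounds into $p=\lfloor n/n_0\rfloor$ blocks of length $n_0$.
> 2. In each block, for $t=1,\dots,n_0$, offer a set $S_t$ attaining $u(x_t,M_t)$, where
> $$M_t=\lambda\mathbf I+\sum_{t'<t}e^{-\Lambda(t-t')/n_0}\,\Phi_{t'}^\top\Phi_{t'}.$$
> Here $\Phi_t=\Phi_{S_t}$, and the sum runs over the current block. Observe the ranking $R_t$.
> 3. For block $l$, let $V_l=\Lambda\lambda\mathbf I+\sum_{t\in l}\Phi_t^\top\Phi_t$. For a context $x$, let $\mathcal G(x)$ consist of the $g=\lceil p/2\rceil$ blocks with the smallest $u(x,V_l)$.
> 4. For any choice $s$ of one score per list size, return the policy
> $$\pi_s(x)=\arg\max_{a\in\mathcal B(x)}\phi(x,a)^\top\widehat\theta_s(x),\qquad\widehat\theta_s(x)=\frac1g\sum_{l\in\mathcal G(x)}V_l^{-1}\sum_{t\in l}\Phi_t^\top s_{R_t}.$$

The queries do not depend on $s$, so one run yields $\pi_s$ for all $s$.

> **Algorithm 1: `SCOPO`**
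>
> 1. Run `Localize` to obtain $\mathcal A_1$.
> 2. Let $\mathcal N$ be a $1$-net of the unit sphere of $\mathbf 1^\perp\subset\mathbb R^K$, with $|\mathcal N|\le3^{K-1}$, scaled by $\sqrt{K-1}$. Let $\mathcal B(x)=\mathcal A_1(x)$ if $|\mathcal A_1(x)|\ge K$, and let $\mathcal B(x)$ be a single element of $\mathcal A_1(x)$ otherwise. Run `Regress`$(\mathcal B,K)$ and form the shortlist
> $$\mathcal A_2(x)=\begin{cases}\{\pi_s(x):s\in\mathcal N\}&\text{if }|\mathcal A_1(x)|\ge K,\\ \mathcal A_1(x)&\text{otherwise.}\end{cases}$$
> 3. Run `Regress`$(\mathcal A_2,K)$ and return $\widehat\pi_T=\pi_b$, the policy for the Borda scores.

## 5 Main Results

### 5.1 Suboptimality Gap of SCOPO

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, `SCOPO` satisfies*

$$\mathbb E[\mathrm{SubOpt}(T)]\le C\sigma_f\sqrt{\frac dT\Big(1+\frac D{G_K(f)}\Big)}+\frac Q{T^{1/2+\beta/13}}.$$

**Discussion of Theorem 1.** The leading term has no dependence on $B$, $L$, $\beta$ or $\log T$. It involves the gain of the true noise law, although the algorithm never estimates that law. It also depends on $K$ itself rather than on list sizes realized by the algorithm. The proof is in Appendix B.

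**Proof sketch of Theorem 1.**

**1) Reaching near-ties.** Every feature difference from the top of a chain is, up to a negligible error, a *nonnegative* combination of $O(d\log T)$ links. Multiplicative agreement between $\tilde\theta$ and $\theta^\star$ on the links therefore extends to all actions. Property (P2) suffices to learn such agreement.

**2) Regression.** Suppose that at most $N'$ nearly tied actions remain and that a score has signal strength $\gamma$. Then `Regress` loses about $\gamma^{-1}\sqrt{(d/T)(1+\min\{d,\log N'\}/K)}$. The reason is that only $K$ actions can have large variance. All others have variance smaller by a factor of order $K$.

**3) Covering the unknown score.** Some score in $\mathcal N$ is well aligned with $h^{(K)}$, so the shortlist contains a good action. The shortlist has size at most $3^K$. By the preceding bound, lists of length $K$ handle $3^K$ actions at the same rate as two actions. The final step thus costs only $C\sigma_f\sqrt{d/T}$, which is unavoidable even when $f$ is known.

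### 5.2 Lower Bound

Let $T_0=(dK\Gamma/\beta)^{C/\beta}$ for a sufficiently large universal $C$. For fixed $\beta$, this is polynomial in $d,K,B,L$.

**Theorem 2 (Lower bound).** *For every $f$ satisfying Assumption 2, all $d\ge1$ and $K,N\ge2$, and all $T\ge T_0$,*

$$\mathfrak M_T(f,K)\ge c\,\sigma_f\sqrt{\frac dT\Big(1+\frac D{G_K(f)}\Big)}.$$

**Discussion of Theorem 2.** The proof is in Appendix C. For $T\ge T_0$, the first term of Theorem 1 dominates the second, so the two theorems match. Since $G_2=1$, we obtain

$$\left(\frac{\mathfrak M_T(f,2)}{\mathfrak M_T(f,K)}\right)^2=\Theta\big(\min\{G_K(f),\,d,\,\log N\}\big).$$

This is the number of comparisons that one ranking replaces. For PL, the benefit is linear in $K$ and stops growing at $K\approx D$. For PL this remains true when every context has exactly $N$ actions (Remark 1).

### 5.3 The Range of the Gain

**Theorem 3.** *Let $f$ satisfy Assumption 2.*

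1. *We have $\frac{3K(K-1)}{2(K+1)}\le G_K(f)\le\binom K2^2$. Logistic noise attains the lower bound.*
2. *If $f$ is log-concave, then $G_K(f)\le\binom K2$. Exponential noise attains this bound.*
3. *Gumbel noise has $G_K=2(K-H_K)$, and uniform noise has $G_K=K^2/4$.*
4. *For $-1<\alpha<\frac12$, let $f_\alpha$ be the density on $(0,\infty)$ defined by $F'=F^\alpha(1-F)$. It satisfies Assumption 2, and $G_K(f_\alpha)=\Theta_\alpha(K^{2-2\alpha})$. For fixed $K$, $G_K(f_\alpha)\to\binom K2^2$ as $\alpha\downarrow-1$.*

**Discussion of Theorem 3.** The proof is in Appendix D. At $K=10$, the gains are about $12.3$ for logistic noise and $14.1$ for PL. They are $25$ for uniform noise and $45$ for exponential noise, and the supremum is $2025$.

For intuition about the fourth power, suppose the noise has a narrow spike of mass $1/K$ at its lower end. A comparison is very accurate when both options fall in the spike. This has probability $K^{-2}$, and the learner cannot tell when it happens, so about $K^4$ comparisons are needed to detect the signal. In a list of $K$ options, the bottom two form such a pair with constant probability.

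The lower bound in part 1 is the gain delivered by the Borda score, for every $f$. At $\theta=0$, the gradient of the rank-breaking loss in [1] is a Borda statistic. This is why `SCOPO` uses other scores to obtain superlinear gains.

### 5.4 Partial Rankings and Other Labelers

**Theorem 4.** *Consider any $(\Gamma,\beta)$-regular labeler, and let $m^\star\le K$ maximize $J_m=\|h^{(m)}\|_2^2$. For $T\ge T_0$, the minimax suboptimality gap lies between*

$$c\sqrt{\frac dT\Big(\frac1{J_2}+\frac D{J_{m^\star}}\Big)}\qquad\text{and}\qquad C\sqrt{\frac dT\Big(\frac K{J_2}+\frac D{J_{m^\star}}\Big)}.$$

*The upper bound requires no knowledge of the labeler beyond $\Gamma,\beta,m^\star$.*

**Discussion of Theorem 4.** The bounds match when $D\ge KJ_{m^\star}/J_2$. In that regime one answer is worth $\Theta(J_{m^\star}/J_2)$ comparisons. The theorem covers populations of labelers with different noise laws, as well as top-$k$, bottom-$k$ and best–worst feedback. Appendix E gives the proof and the following values.

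| Noise | Feedback | $J_{m^\star}/J_2$ |
|---|---|---|
| Gumbel | best option only | less than $2$ |
| Gumbel | worst option only | $\Theta(\log^2K)$ |
| uniform | best option only | $\Theta(K^2)$ |

## 6 Conclusion

One explicit functional of the labeler's noise determines the benefit of multiple options in linear PbRL, and a learner can obtain this benefit without knowing the noise. The gain ranges from order $K$ to order $K^4$, with PL near the bottom.

Two limitations remain. `SCOPO` takes time exponential in $d$ and $K$. The threshold $T_0$ is a polynomial of high degree, and we do not determine the minimax rate below it.

---

# Appendix

## A Proof of Proposition 1

We drop the superscript $(m)$. First, $\|h\|_2\le2\sum_k\nu_k\le2K^2L^2\le\Gamma$.

**Property (P1).** Let $\delta=\operatorname{osc}(r)\le1/\Gamma$. Relabel the options so that option $k$ has rank $k$ in $R$, and put $t_k=r_{k+1}-r_k\in[-\delta,\delta]$. By exchangeability, $m!\,P(R\mid r)=\mathbb EZ$, where

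$$Z=\#\{\text{permutations }\pi:\ \xi_{\pi(k)}<\xi_{\pi(k+1)}+t_k\text{ for all }k<m\}.$$

Let $W_k=\xi_{(k+1)}-\xi_{(k)}$ be the spacings of the sorted noise. Call a spacing *short* if it is at most $\delta$, and let $X$ be the number of short spacings. We compare $Z$ with

$$Z'=1+\sum_{k<m}\operatorname{sgn}(t_k)\,\mathbb 1\{W_k<|t_k|\}.$$

The long spacings split the sample into clusters. A permutation counted by $Z$ never crosses a long spacing downward, so it lists the clusters in increasing order. A cluster of size $i$ has $i!\le m^{i-1}$ orders. Hence $Z\le m^X$. Also $|Z'|\le1+X\le m^X$.

If $X=0$, then $Z=Z'=1$. If only $W_k$ is short, the candidates are the sorted order and its transposition at $k$. Then $Z=\mathbb 1\{W_k>-t_k\}+\mathbb 1\{W_k<t_k\}=Z'$ almost surely. Therefore $|Z-Z'|\le2m^X\mathbb 1\{X\ge2\}$.

Put $q=L\sqrt{2\delta}$, so that $m^3q\le\frac12$. By Cauchy–Schwarz, $\mathbb P(|\xi_1-y|\le\delta)\le q$ for every $y$, and $\mathbb P(|\xi_1-\xi_2|\le\delta)\le q^2$. If $X\ge j$, some forest on $[m]$ with $j$ edges has noise differences at most $\delta$ along all its edges. There are at most $m^{2j}$ such forests. Integrating out leaves until one edge remains shows that each has probability at most $q^{j+1}$. Thus

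$$\mathbb E|Z-Z'|\le2\sum_{j\ge2}m^{3j}q^{j+1}\le4m^6q^3\le12K^6L^3\delta^{3/2}.$$

The density of $W_k$ at $t\ge0$ is $m(m-1)\int\chi_k(y,t)f(y)f(y+t)\,dy$. Here $\chi_k(y,t)$ is the probability that, among $m-2$ noise variables, exactly $k-1$ lie below $y$ and none lies in $(y,y+t]$. At $t=0$ this density equals $\nu_k$. For $t\le\delta$, we have $|\chi_k(y,t)-\chi_k(y,0)|\le mq$. By Assumption 2 and Cauchy–Schwarz, the density then differs from $\nu_k$ by at most $m^2L^2(mq+\delta^\beta)$. Hence

$$\Big|\mathbb EZ'-1-\sum_k\nu_kt_k\Big|\le3K^4L^3\delta^{1+\beta}.$$

Since $\sum_k\nu_kt_k=\sum_kh_kr_k$ and $\beta\le\frac12$, property (P1) follows.

**Property (P2).** The density of $\xi_2-\xi_1$ at $t$ is $\|f\|_2^2-\frac12\|f(\cdot+t)-f\|_2^2$. It is even and at most $L^2$. It is at least $1/(2L^2)$ for $|t|\le L^{-2/\beta}$. For $u=r_1-r_2\in[0,2B]$, this gives

$$u/\Gamma\le L^{-2}\min\{u,L^{-2/\beta}\}\le\mathbb Ey\le2L^2u\le\Gamma u.$$

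Negative $u$ is symmetric.

**Monotonicity.** Let $m<m'$. Take a nonzero $v\perp\mathbf 1$ in $\mathbb R^m$ and pad it with zeros. The relative ranking $R'$ of the first $m$ options follows the $m$-option model. Apply (P1) for both sizes at $r=\epsilon v$ and let $\epsilon\to0$. For uniform $R$, this gives

$$v^\top h^{(m)}_{R'}=\mathbb E\big[v^\top h^{(m')}_R\mid R'\big].$$

Jensen's inequality and (2) yield $J_m/(m-1)\le J_{m'}/(m'-1)$.

**The Borda score.** Summation by parts gives $\langle b,h\rangle=\frac2m\sum_k\nu_k=2(m-1)/\sigma_f$. ∎

## B Proof of Theorem 1

### B.1 Main Proof of Theorem 1

We may assume that $T$ exceeds a universal constant, since otherwise $\mathrm{SubOpt}(T)\le2B$ is absorbed by $Q$. Then $gn_0\ge cT$.

**Useful definitions.** For a map $\mathcal B$, let $r^\star_{\mathcal B}(x)=\max_{a\in\mathcal B(x)}r(x,a)$. Let $\delta_{\mathcal B}(x)$ be the oscillation of the reward on $\mathcal B(x)$. All expectations below include a fresh test context $x\sim\rho$.

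**Key lemmas.** The following two lemmas hold for every regular labeler.

**Lemma 1 (Localization).** *`Localize` satisfies $\mathbb E[r^\star_{\mathcal A}(x)-r^\star_{\mathcal A_1}(x)]\le Q/(T\tau)$ and $\mathbb E[\delta_{\mathcal A_1}(x)^2]\le Q\tau^2$.*

**Lemma 2 (Regression).** *Fix $\mathcal B$ with $|\mathcal B(x)|\le N'$, where $N'\ge2$, and let $\bar\delta^2=\mathbb E[\delta_{\mathcal B}(x)^2]$. Suppose that, for every list size $m\ge2$ that can occur, $\|s^{(m)}\|_2^2\le m-1$ and $\langle s^{(m)},h^{(m)}\rangle/(m-1)=\gamma>0$. Then `Regress`$(\mathcal B,K')$ satisfies*

$$\mathbb E\big[r^\star_{\mathcal B}(x)-r(x,\pi_s(x))\big]\le\frac C\gamma\sqrt{\frac dT\Big(1+\frac{\min\{d,\log N'\}}{K'}\Big)}+\frac{Q\bar\delta}{\sqrt{n_0}}+\frac{Qn_0}\gamma\Big(\bar\delta^{1+\beta}+\sqrt{\frac{\bar\delta}T}+\frac1T\Big).$$

*Proof of Theorem 1.* We decompose

$$\mathbb E[\mathrm{SubOpt}(T)]=\mathbb E[r^\star_{\mathcal A}-r^\star_{\mathcal A_1}]+\mathbb E[r^\star_{\mathcal A_1}-r^\star_{\mathcal A_2}]+\mathbb E\big[r^\star_{\mathcal A_2}(x)-r(x,\widehat\pi_T(x))\big].$$

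By Lemma 1, the first term is at most $QT^{-1/2-\omega}$. We apply Lemma 2 to each of the other terms, conditionally on the earlier steps.

For the second term, two unit vectors at distance at most $1$ have inner product at least $\frac12$. So some $s\in\mathcal N$ has $\gamma\ge\frac12\sqrt{J_K/(K-1)}$. Only lists of size $K$ are used in Step 2. Moreover, $r^\star_{\mathcal A_1}(x)-r^\star_{\mathcal A_2}(x)\le r^\star_{\mathcal B}(x)-r(x,\pi_s(x))$ for every $x$. The leading term of Lemma 2 is therefore at most

$$C\sqrt{\frac{d(K+D)}{TJ_K}}\le C\sigma_f\sqrt{\frac dT\Big(1+\frac D{G_K}\Big)}.$$

Here we used $J_K=8G_K/\sigma_f^2$, and $G_K\ge K-1$ from Proposition 1.

For the third term, Proposition 1 shows that the Borda scores have $\gamma=2/\sigma_f$ for all list sizes. Since $|\mathcal A_2(x)|\le3^K$, the leading term is at most $C\sigma_f\sqrt{d/T}$.

It remains to bound the remainders. In both applications $1/\gamma\le Q$, and the action sets are subsets of $\mathcal A_1(x)$. Lemma 1 thus gives $\mathbb E\bar\delta^2\le Q\tau^2$. By Jensen's inequality and $T^{-1/2}\le\tau\le1$, the remainders have expectation at most

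$$Q\big(\tau/\sqrt{n_0}+n_0\tau^{1+\beta}\big)\le Q\big(T^{-1/2-\omega}+T^{-1/2-\beta/2+11\omega/2}\big)\le QT^{-1/2-\omega},$$

where the last step uses $\beta=13\omega$. ∎

### B.2 Proofs of Lemmas for Theorem 1

#### B.2.1 Proof of Lemma 1

**Step 1: chains.** Suppose a chain has $\ell$ links $z_1,\dots,z_\ell$. Every link after the first at least doubles $\det V$. So $2^{\ell-1}\le(1+4\ell T^2/d)^d$, which gives $\ell\le Cd\log T$. Every link satisfies $z_j^\top\theta\ge0$. We claim that every feature $v_k$ has a representation

$$v_1-v_k=\sum_j\alpha_jz_j+v',\qquad\alpha_j\in[0,2],\quad\|v'\|_2\le1/T. \tag{3}$$

This is trivial for $k=1$ and follows by telescoping for anchors. Otherwise, let $z_1,\dots,z_i$ be the links present when $v_k$ was examined. Then $v_1-v_k=z_1+\dots+z_i+z$ with $\|z\|_{V^{-1}}\le1$. Write $V=AA^\top$ with $A=[z_1,\dots,z_i,T^{-1}\mathbf I]$. Then $z=A(A^\top V^{-1}z)$, and $\|A^\top V^{-1}z\|_2\le1$. This proves (3).

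**Step 2: the weights.** Let $\bar B=3\Gamma B$, so that $\eta=1/(16\bar B^2)$. All intervals $\mathcal I(z_t^\top\theta)$ with $\|\theta\|_2\le B$ lie in $[-\bar B,\bar B]$. Hence $\mu_t$ exists by the intermediate value theorem.

Let $X_t(\theta)$ be the exponent in the update and $Z_t$ its normalizing constant. Since $\mu_t+\psi_t/2\in[-\bar B,\bar B]$, we have $|X_t|\le2\bar B\eta|\psi_t|\le\frac14$ and $X_t^2\le\eta\psi_t^2/4$. Using $e^X\le1+X+X^2$ and $\mathbb E_{w_t}\psi_t=0$, we get

$$\log Z_t\le-\tfrac\eta4\,\mathbb E_{w_t}\psi_t^2.$$

Fix $\theta^\circ\in\Theta_0$ within distance $1/T$ of $\theta^\star$. By (P2), the conditional mean $\bar y_t$ of $y_t$ lies in $\mathcal I(z_t^\top\theta^\circ)$. The definition of the projection gives $\psi_t(\theta^\circ)(\bar y_t-\mu_t)\ge\psi_t(\theta^\circ)^2$. Therefore $\mathbb EX_t(\theta^\circ)\ge\frac\eta2\mathbb E\psi_t(\theta^\circ)^2$. Taking expectations in

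$$0\ge\log w_{n+1}(\theta^\circ)=-\log|\Theta_0|+\sum_t\big(X_t(\theta^\circ)-\log Z_t\big)$$

yields

$$\sum_{t\le n}\mathbb E\big[\psi_t(\theta^\circ)^2+\mathbb E_{w_t}\psi_t^2\big]\le\frac{4\log|\Theta_0|}\eta\le Q. \tag{4}$$

Both endpoints of $\mathcal I(u)$ are nondecreasing in $u$. So $\psi_t(\theta)$ is a nondecreasing function of $z_t^\top\theta$. Consequently $|\psi_t|\ge|\psi_t(\theta_t)|$ on a closed halfspace containing $\theta_t$. As $\theta_t$ is a centerpoint,

$$\psi_t(\theta_t)^2\le(d+1)\,\mathbb E_{w_t}\psi_t^2. \tag{5}$$

**Step 3: errors on links.** For $z^\top\theta\ge0$, let $e(z,\theta)$ be the distance from $z^\top\theta^\star$ to the interval $[\Gamma^{-2}z^\top\theta,\ \Gamma^2z^\top\theta]$.

The intervals $\mathcal I(z_t^\top\theta^\circ)$ and $\mathcal I(z_t^\top\theta_t)$ are at distance at most $|\psi_t(\theta^\circ)|+|\psi_t(\theta_t)|$. So there are $\varsigma,\varsigma'\in[1/\Gamma,\Gamma]$ with

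$$|\varsigma z_t^\top\theta^\circ-\varsigma'z_t^\top\theta_t|\le|\psi_t(\theta^\circ)|+|\psi_t(\theta_t)|+4\Gamma/T.$$

Dividing by $\varsigma$ and replacing $\theta^\circ$ by $\theta^\star$ gives

$$e(z_t,\theta_t)\le\Gamma\big(|\psi_t(\theta^\circ)|+|\psi_t(\theta_t)|\big)+6\Gamma^2/T.$$

By (4) and (5), $\frac1n\sum_t\mathbb E\,e(z_t,\theta_t)^2\le Q/T$. Now define

$$E(x)=2\sum_{z\in\mathrm{Chain}(x,\tilde\theta)}e(z,\tilde\theta)+\frac{2\Gamma^2B}T.$$

The point $\theta_t$ is chosen before $x_t$. Hence $(\tilde\theta,x)$ has the law of $(\theta_t,x_t)$ for uniform $t$. Since $z_t$ is uniform among at most $Cd\log T$ links, Cauchy–Schwarz gives $\mathbb E[E(x)^2]\le Q/T$.

**Step 4: all actions.** Let $v_1$ be the top feature under $\tilde\theta$. Put $\Delta_a=(v_1-\phi(x,a))^\top\theta^\star$ and $\tilde\Delta_a=(v_1-\phi(x,a))^\top\tilde\theta$. The coefficients in (3) lie in $[0,2]$, so

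$$\Gamma^{-2}\tilde\Delta_a-E(x)\le\Delta_a\le\Gamma^2\tilde\Delta_a+E(x)\qquad\text{for all }a\in\mathcal A(x).$$

Thus $\delta_{\mathcal A_1}(x)\le\Gamma^2\tau+2E(x)$. Since $\tau^2\ge1/T$, the second claim follows.

If an optimal action $a$ lies outside $\mathcal A_1(x)$, then $0\ge\Delta_a>\Gamma^{-2}\tau-E(x)$. The loss is then at most $-\Delta_a\le E(x)\le\Gamma^2E(x)^2/\tau$. Taking expectations proves the first claim. ∎

#### B.2.2 Proof of Lemma 2

We need two auxiliary lemmas. Let $U=\max_{l\in\mathcal G(x)}u(x,V_l)$.

**Lemma 3 (Potential bound without a logarithm).** $\mathbb E\min\{U,2/\Lambda\}\le32d/n_0$.

*Proof.* We use the following fact twice. If $U'$ is the $\lceil j/2\rceil$-th smallest of $u_1,\dots,u_j\ge0$, then for every $\epsilon>0$,

$$\min\{U',\epsilon\}\le\frac2j\sum_i\min\{u_i,\epsilon\}. \tag{6}$$

Consider one block. We have $M_{t+1}\succeq e^{-\Lambda/n_0}(M_t+\Phi_t^\top\Phi_t)$. Also $\det(\mathbf I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Hence

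$$\log\det M_{t+1}\ge\log\det M_t-d\Lambda/n_0+\log(1+u(x_t,M_t)).$$

Since $M_{n_0+1}\preceq(\lambda+n_0K)\mathbf I$, summing gives $\sum_t\log(1+u(x_t,M_t))\le2d\Lambda$. The matrix $M_t$ is independent of $x_t$, so

$$\sum_t\mathbb E\min\{u(x,M_t),1\}\le4d\Lambda.$$

Summing a geometric series shows that $V_l\succeq\frac\Lambda{n_0}\sum_tM_t$. Keep only the $\lceil n_0/2\rceil$ indices with the smallest $u(x,M_t)$, and let $U'$ be the largest retained value. The function $M\mapsto u(x,M)$ is convex, decreasing and homogeneous of degree $-1$. Therefore $u(x,V_l)\le2U'/\Lambda$. By (6),

$$\mathbb E\min\{u(x,V_l),2/\Lambda\}\le\frac2\Lambda\cdot\frac2{n_0}\cdot4d\Lambda=\frac{16d}{n_0}.$$

Applying (6) across the blocks completes the proof. ∎

**Lemma 4 (Linearization).** *Let $R\sim P(\cdot\mid r)$ and $\delta=\operatorname{osc}(r)$, and let $s,\gamma$ be as in Lemma 2. On an enlarged probability space,*

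$$s_R=\gamma\Pi r+\zeta+W+Y.$$

*Here $\zeta$ is deterministic with $\|\zeta\|_2\le Q\delta^{1+\beta}$. The vector $W$ is centered with $\mathbb E\|W\|_2^2\le Q\delta$. The vector $Y$ is centered with $\operatorname{Cov}Y\preceq\mathbf I$ and $\|Y\|_2\le\sqrt K$.*

*Proof.* Put $\zeta=\mathbb Es_R-\gamma\Pi r$. If $\delta\le1/\Gamma$, then (P1) and (2) give the bound on $\zeta$. Property (P1) also shows that $R$ is within total variation distance $Q\delta$ of a uniform ranking. If $\delta>1/\Gamma$, both bounds hold trivially, because $\|s\|_2\le\sqrt K$ and $\gamma\le\Gamma$.

Couple $R$ with a uniform ranking $R^0$ so that $\mathbb P(R\ne R^0)\le Q\delta$. Take $Y=s_{R^0}$ and $W=s_R-Y-\mathbb Es_R$. The covariance bound follows from (2). ∎

*Proof of Lemma 2.* Let $\mathcal E=\{U\le2/\Lambda\}$. By Lemma 3,

$$\mathbb P(\mathcal E^c)\le16d\Lambda/n_0,\qquad\mathbb E[U\mathbb 1_{\mathcal E}]\le32d/n_0. \tag{7}$$

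The loss never exceeds $\delta_{\mathcal B}(x)$. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $Q\bar\delta/\sqrt{n_0}$.

Now condition on $x$ and on all contexts of the procedure, and assume that $\mathcal E$ holds. The sets $S_t$, the matrices $V_l$ and the set $\mathcal G(x)$ are then fixed, and the rankings are independent. Let $\mathcal Z$ be the convex hull of the feature differences within $\mathcal B(x)$, and write $|v|_{\mathcal Z}=\max_{z\in\mathcal Z}z^\top v$. Since $\pi_s$ is greedy, the loss is at most $|\widehat\theta_s(x)-\gamma\theta^\star|_{\mathcal Z}/\gamma$.

The centered reward vector of $S_t$ is $\Phi_t\theta^\star$. Lemma 4 therefore gives

$$\widehat\theta_s(x)-\gamma\theta^\star=\frac1g\sum_{l\in\mathcal G(x)}V_l^{-1}\Big(-\gamma\Lambda\lambda\theta^\star+\sum_{t\in l}\Phi_t^\top(\zeta_t+W_t+Y_t)\Big). \tag{8}$$

Any two actions of $\mathcal B(x)$ lie in a common member of $\mathcal S(x)$. So for $z\in\mathcal Z$, $l\in\mathcal G(x)$ and $t\in l$,

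$$\|\Phi_tV_l^{-1}z\|_2^2\le\|z\|_{V_l^{-1}}^2\le2U\le4. \tag{9}$$

**Lower-order terms.** We bound the first three parts of (8) in $|\cdot|_{\mathcal Z}$, using (9).

- The regularization term is at most $2\gamma B\sqrt{\Lambda\lambda}\le Q/T$.
- The $\zeta$ term is at most $\frac2g\sum_t\|\zeta_t\|_2$, with the sum extended to all rounds. Its expectation over the contexts is at most $Qn_0\bar\delta^{1+\beta}$.
- For the $W$ term, choose within $\mathcal Z$ a basis of its span with maximal volume. By Cramer's rule, every $z\in\mathcal Z$ has coefficients in $[-1,1]$ in this basis. Bounding the variance along each basis vector gives a conditional expectation of at most $\frac{2d}g\big(\sum_t\mathbb E\|W_t\|_2^2\big)^{1/2}$. Its expectation over the contexts is at most $Qn_0\sqrt{\bar\delta/T}$.

**Leading term.** Let $\Xi$ be the part of (8) involving the $Y_t$. It is centered, and

$$\operatorname{Cov}\Xi\preceq\Omega:=g^{-2}\sum_{l\in\mathcal G(x)}V_l^{-1}.$$

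Let $S\in\mathcal S(x)$ maximize $\operatorname{tr}(\Omega\Phi_S^\top\Phi_S)$. This maximum is at most $U/g$. Let $\bar\phi$ be the mean feature of $S$, and put $\varrho_a=\|\phi(x,a)-\bar\phi\|_\Omega$. Then $\sum_{a\in S}\varrho_a^2\le U/g$. Bounding a maximum by a sum of squares gives

$$\mathbb E\max_{a\in S}|(\phi(x,a)-\bar\phi)^\top\Xi|\le\sqrt{U/g}.$$

Suppose $a'\in\mathcal B(x)\setminus S$, so that $|S|=K'$. Let $a\in S$ minimize $\varrho_a$. Replacing $a$ by $a'$ changes the trace by

$$\varrho_{a'}^2-\varrho_a^2-\|\phi(x,a')-\phi(x,a)\|_\Omega^2/K'.$$

This change is nonpositive, so $\varrho_{a'}^2-\varrho_a^2\le(\varrho_{a'}+\varrho_a)^2/2$. Hence

$$\varrho_{a'}\le3\varrho_a\le3\sqrt{U/(gK')}.$$

Since $\mathbb E\|\Xi\|_{\Omega^{-1}}\le\sqrt d$, the expected maximum of $|(\phi(x,a')-\bar\phi)^\top\Xi|$ over $a'\notin S$ is at most $3\sqrt{Ud/(gK')}$.

When $\log N'<d$, we instead use Bernstein's maximal inequality [23, Chapter 2]. It states the following. If each of $N'\ge2$ variables is a sum of independent centered terms bounded by $\epsilon$, with total variance at most $v$, then their expected maximum absolute value is at most $C(\sqrt{v\log N'}+\epsilon\log N')$. Here $v=9U/(gK')$. Since $\phi(x,a')-\bar\phi\in\mathcal Z$, inequality (9) allows $\epsilon=2\sqrt K/g$.

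In both cases,

$$\mathbb E|\Xi|_{\mathcal Z}\le C\sqrt{\frac Ug\Big(1+\frac{\min\{d,\log N'\}}{K'}\Big)}+\frac{Qn_0}T.$$

Averaging over the contexts with (7), and using $gn_0\ge cT$, completes the proof. ∎

## C Proof of Theorem 2

**Lemma 5.** *Consider any regular labeler and an integer $1\le q\le\min\{d,\log_2N\}$. Let $J=\max\{J_m:2\le m\le\min(K,2^q)\}$. For $T\ge T_0$, the minimax suboptimality gap is at least $\frac1{32}\sqrt{dq/(TJ)}$.*

*Proof of Theorem 2.* Apply Lemma 5 with $q=1$, where $J=J_2$. Apply it again with $q=\min\{d,\lfloor\log_2N\rfloor\}\ge D/2$, where $J\le J_K$ by Proposition 1. The larger of the two bounds gives the theorem. ∎

*Proof of Lemma 5.* We use Assouad's method. Take $p=\lfloor d/q\rfloor$ equally likely contexts, each with its own block of $q$ coordinates. Note that $pq\ge d/2$. The actions of a context have features $\{\pm1/\sqrt q\}^q$ on its block and zero elsewhere. Draw $\theta^\star$ uniformly from $\{\pm\mu\}^{pq}$, with unused coordinates zero, where

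$$\mu^2=\frac{pq}{128\,TJ}.$$

Since $J\ge2/\Gamma^2$, both $\|\theta^\star\|_2$ and all reward oscillations are at most $\delta=\Gamma d/\sqrt T$. Put $\epsilon=\Gamma\delta^{1+\beta}$. For $T\ge T_0$, we have $\delta\le1/\Gamma$ and $16T\epsilon^2\le\frac14$. By (P1), we also have $m!\,P(R\mid r)\ge\frac12$ for every query and ranking.

Bound the KL divergence by the $\chi^2$ divergence, and apply (P1) and (2). For two reward vectors $r,r'$ on the same list, and with $R$ uniform,

$$\mathrm{KL}\big(P(\cdot\mid r)\,\|\,P(\cdot\mid r')\big)\le2\,\mathbb E\big(|(r-r')^\top h_R|+2\epsilon\big)^2\le\frac{4J_m}{m-1}\|r-r'\|_2^2+16\epsilon^2. \tag{10}$$

Flipping one coordinate of $\theta^\star$ affects only one context, and there $\|r-r'\|_2^2=4m\mu^2/q$. By the chain rule, for any adaptive learner, the KL divergence between the two transcripts is at most

$$\frac{32\,TJ\mu^2}{pq}+16T\epsilon^2\le\frac12.$$

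By Pinsker's inequality, their total variation distance is at most $\frac12$. So each coordinate of each recommended action has the wrong sign with probability at least $\frac14$. A wrong sign costs $2\mu/\sqrt q$ in its context. The Bayes risk is therefore at least $\mu\sqrt q/2\ge\frac1{32}\sqrt{dq/(TJ)}$. ∎

**Remark 1 (Exactly $N$ actions under PL).** For the larger value of $q$, pad the action set with copies of existing features and take $J=J_K$. The proof is unchanged. For the term $\sqrt{d/T}$, give context $i\in[d]$ one action with feature $e_i$ and $N-1$ actions with feature $0$. A sign flip then has $\|r-r'\|_2^2\le4\mu^2$. Under PL, $J_m=m-H_m\le m-1$ by Appendix D. So (10) with $\mu^2=cd/T$ gives the bound $c\sqrt{d/T}$.

## D Proof of Theorem 3

Write $\nu=\nu^{(K)}$ and $g_f=f\circ F^{-1}$. Let $U_1<\dots<U_{K-1}$ be uniform order statistics on $[0,1]$, so that $U_k\sim\mathrm{Beta}(k,K-k)$. Substituting $u=F(y)$ in (1), and using $\sum_k\nu_k=K(K-1)/\sigma_f$, gives

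$$\nu_k=K\,\mathbb E\,g_f(U_k),\qquad G_K=\frac12\binom K2^2\,\frac{\sum_{k=1}^K(\nu_k-\nu_{k-1})^2}{(\sum_k\nu_k)^2}. \tag{11}$$

**Part 1.** Since $\nu\ge0$, we have $\sum(\nu_k-\nu_{k-1})^2\le2\sum\nu_k^2\le2(\sum\nu_k)^2$. This gives the upper bound. By Cauchy–Schwarz and Proposition 1,

$$J_K\ge\frac{\langle b,h\rangle^2}{\|b\|_2^2}=\frac{12K(K-1)}{(K+1)\sigma_f^2}.$$

Dividing by $J_2=8/\sigma_f^2$ gives the lower bound. For logistic noise, $g_f(u)=u(1-u)$ and $\nu_k=k(K-k)/(K+1)$. Then $h$ is proportional to $b$, and equality holds.

**Part 2.** If $f$ is log-concave, then $g_f'=(\log f)'\circ F^{-1}$ is nonincreasing. So $g_f$ is concave on $[0,1]$ once we set $g_f(0)=g_f(1)=0$. Put $U_0=0$ and $U_K=1$. Given its two neighbors, $U_k$ is uniform between them. Concavity then gives $2\nu_k\ge\nu_{k-1}+\nu_{k+1}$.

A concave sequence vanishing at $0$ and $K$ is a nonnegative combination of the tents

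$$k\mapsto\min\{k/j,\ (K-k)/(K-j)\},\qquad1\le j<K.$$

Each tent has sum $K/2$. Its increments have squared norm $\frac1j+\frac1{K-j}\le\frac K{K-1}$. By the triangle inequality, the ratio in (11) is at most $4/(K(K-1))$. Hence $G_K\le\binom K2$.

For exponential noise, $g_f(u)=1-u$ and $\nu_k=K-k$ for $k\ge1$. This is a multiple of the tent with $j=1$, so equality holds.

**Part 3.** For Gumbel noise, $g_f(u)=-u\log u$ and $\nu_k=k(H_K-H_k)$. Thus $h_k=1-\sum_{i=k}^K1/i$. We have

$$\sum_k\sum_{i\ge k}\frac1i=K,\qquad\sum_k\Big(\sum_{i\ge k}\frac1i\Big)^2=\sum_{i,j}\frac1{\max\{i,j\}}=2K-H_K.$$

So $J_K=K-H_K$ and $J_2=\frac12$. For uniform noise on $[0,1]$, $\nu_k=K$ for $0<k<K$. So $J_K=2K^2$ and $J_2=8$.

**Part 4.** Here $g_f(u)=u^\alpha(1-u)$. If $\alpha\ge0$, the density is bounded and unimodal, so Assumption 2 holds. If $\alpha<0$, it is decreasing on $(0,\infty)$. For $t>0$, this gives

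$$\|f(\cdot+t)-f\|_2^2\le2\int_0^tf^2\le\frac{2F(t)^{1+\alpha}}{1+\alpha},\qquad F(t)^{1-\alpha}\le(1-\alpha)t.$$

So Assumption 2 holds with $\beta=(1+\alpha)/(2-2\alpha)$.

By (11), for $1\le k\le K$ the sequence $\nu_k$ is proportional to

$$\tilde\nu_k=c_k(K-k),\qquad c_k=\prod_{i<k}(1+\alpha/i)=\Theta_\alpha(k^\alpha).$$

Thus $\sum_k\tilde\nu_k=\Theta_\alpha(K^{2+\alpha})$. The first increment is $\tilde\nu_1=K-1$. Since $c_{k+1}-c_k=\alpha c_k/k$, the other increments satisfy $|\tilde\nu_{k+1}-\tilde\nu_k|=O_\alpha(Kk^{\alpha-1})$. For $\alpha<\frac12$, the squared increments therefore sum to $\Theta_\alpha(K^2)$. By (11), $G_K=\Theta_\alpha(K^{2-2\alpha})$.

Finally, as $\alpha\downarrow-1$, we have $c_k\to0$ for all $k\ge2$. The ratio in (11) then tends to $2$. ∎

## E Proof of Theorem 4

The lower bound follows from Lemma 5, with the same two choices of $q$ as in Appendix C.

For the upper bound, run `SCOPO` with $m^\star$ in place of $K$ in Step 2, and with `Regress`$(\mathcal A_2,2)$ in Step 3. Lemmas 1 and 2 require only regularity. In Step 2, the leading term is at most $C\sqrt{d(m^\star+D)/(TJ_{m^\star})}$. In Step 3, only pairs occur, so $\gamma=\sqrt{J_2/2}$. With $N'=3^K$, the leading term is at most $C\sqrt{dK/(TJ_2)}$.

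Since $J_{m^\star}\ge J_2\ge2/\Gamma^2$, the remainders are bounded as in Appendix B.1. Since $J_2\le\Gamma^2$, they are dominated by the leading terms for $T\ge T_0$. ∎

**Populations and partial rankings.** Properties (P1) and (P2) are preserved by averaging. So a labeler drawn afresh in each round from a population of $(\Gamma,\beta)$-regular labelers is regular, with the average score.

Next, suppose the ranks are split into fixed tiers, only each option's tier is reported, and pairs are still fully compared. Ordering each tier uniformly at random produces an equivalent observation. Its likelihood is the average of the likelihoods of the compatible rankings. It is therefore regular, with $h^{(m)}$ replaced by its averages over the tiers.

In particular, reporting only the option of rank $k$ has information $\frac m{m-1}\big(h^{(m)}_k\big)^2$. For Gumbel noise this equals $1-1/m$ for the best option and $\frac m{m-1}(H_m-1)^2$ for the worst. For uniform noise it equals $m^3/(m-1)$ for the best option. These values give the table in Section 5.4.
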